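# Minimax Constraint Violation for High-Dimensional Optimization with Linear Constraints under Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In small-data, large-scale optimization, an $m\times p$ constraint matrix is seen only through $n$ noisy copies. We ask how small the average constraint violation can be for a decision that attains the true optimal value. Decisions lie in the unit ball, and the noise is centered, with unknown law and known variance bound $\sigma^2$. We determine the minimax violation up to absolute constants in three noise models. For $2\le n\le\log(m/p)$, it is of order:

1. $\sigma\sqrt{p/n}$ if the noise may be correlated across constraints;
2. $\sigma/n^2$ if the noise is independent across constraints;
3. $\sigma/(n\log(m/p))$ if it is also identically distributed.

In the third model, two observations make the violation vanish as $m/p\to\infty$, whereas one observation leaves it of order $\sigma$. We also show that the quasi-shrinkage method of Huang, Parolya and van Essen can miss the minimax rate by a factor of order $\sqrt p$. The results are statistical, and we make no claim of computational efficiency.

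## 1 Introduction

Many decision problems have a large number of linear constraints whose coefficients have been measured only a few times. This is an instance of the small-data, large-scale regime of Gupta and Rusmevichientong (2021). No single constraint can be learned accurately, so a decision is judged by its objective value, the ratio of violated constraints and the average magnitude of violation. Xu et al. (2016) analyze several methods by criteria of this kind.

Huang et al. (2024) consider $n>1$ observations of the constraint matrix under noise of unknown law. They replace the matrix by a linear combination of the sample average and a target matrix. For decisions of unit norm, their Frobenius loss gives a bound of order $\sigma\sqrt{p/n}$ on the average violation. In their simulations, the violation generally decreases as $m/p$ grows. This raises two questions: how far can their bound be improved, and how much do additional constraints help when $n$ is fixed?

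The closest sharp results concern scalar parameters. Carpentier et al. (2021) estimate the smallest of $N$ Gaussian means. They obtain the rate $(\log N)^{-3/2}$ when a fixed proportion of the means equal the minimum. Our use of the growth of Chebyshev polynomials near an endpoint follows their work. Our lower bounds also use moment matching in the manner of Lepski et al. (1999). Tian et al. (2017) and Vinayak et al. (2019) recover a population of $N$ Bernoulli parameters from $n$ trials each, with Wasserstein error of order $1/n$ when $n\lesssim\log N$. In these works the observation law is known up to its parameters, and there is no $p$-dimensional decision.

Deconvolution from repeated measurements with unknown noise goes back to Kotlarski (1967). Li and Vuong (1998) and Comte and Kappus (2015) obtain rates when the characteristic functions do not vanish. Gassiat et al. (2022) and Capitao-Miniconi et al. (2023, 2024) remove this condition for signals with light tails, and obtain logarithmic rates for densities and supports. From this line of work we take the use of low frequencies only and, for lower bounds, the use of band-limited noise. Its upper bounds do not apply here, because the residuals of an arbitrary constraint matrix satisfy no uniform tail or smoothness condition.

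This paper makes the following contributions.

1. For independent and identically distributed noise rows, $m\ge p$ and $n\ge2$, we find the minimax average violation in all parameters. For fixed $n$, it is of order $\sigma/(1+\log(m/p))$.
2. In the same model, for large $m/p$ and a range of tolerances, we find the optimal ratio of constraints violated beyond the tolerance, up to constants in the exponent.
3. We prove a one-sided stability theorem for two or more repeated measurements. It assumes only that the errors are i.i.d., centered and of bounded variance.
4. We find the minimax violation when the noise rows may have different laws, when they may be dependent, and when $n=1$. In each case it stays bounded away from zero for fixed $n$, however large $m$ is.
5. Under the full noise model of Huang et al. (2024), no rule that keeps 90% of the optimal value improves the order $\sigma\sqrt{p/n}$. Their method can incur this order even under i.i.d. Gaussian noise, where it is far from optimal.

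Section 2 sets up the problem. Section 3 states the main results and constructs the rule for identically distributed noise. Section 4 gives the worst-case instances, and Section 5 concludes. The appendices contain the rule for non-identical noise and the standard results that we use.

## 2 Problem setup

We consider the problem
$$
f^*=\max_{\mathbf x\in\mathbf X}\{f(\mathbf x):\mathbf A\mathbf x\le\mathbf b\},\tag{1}
$$
where $\mathbf X$ is a compact subset of the Euclidean unit ball of $\mathbb R^p$, $p\ge2$, and $f$ is continuous. The triple $(\mathbf X,f,\mathbf b)$ is known. The matrix $\mathbf A$, with rows $\mathbf a_1,\dots,\mathbf a_m$, is unknown. We assume only that (1) is feasible, and we fix an optimal solution $\mathbf x^*$.

We observe $\tilde{\mathbf A}^h=\mathbf A+\mathbf W^h$ for $h=1,\dots,n$, where the matrices $\mathbf W^h$ are i.i.d. with mean zero. A *rule* is a possibly randomized map from the observations to a decision $\hat{\mathbf x}\in\mathbf X$. The magnitude of violation, and the ratio of constraints violated by more than $t$, are
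$$
V(\mathbf x)=\frac1m\sum_{i=1}^m(\mathbf a_i^\top\mathbf x-b_i)_+,\qquad
F_t(\mathbf x)=\frac1m\#\{i:\mathbf a_i^\top\mathbf x-b_i>t\}.
$$

**Definition 2.1 (Minimax violation).** Fix a class of noise laws. Its minimax violation is the infimum of all $v$ with the following property: for every $(\mathbf X,f,\mathbf b)$, there is a rule such that
$$
\mathbb P\big(f(\hat{\mathbf x})\ge f^*\text{ and }V(\hat{\mathbf x})\le v\big)\ge0.9
$$
for every $\mathbf A$ making (1) feasible and every noise law in the class.

The letters $c,C$ and the symbols $\lesssim,\asymp,O(\cdot)$ refer to positive absolute constants. For $m\ge p$, we put
$$
L=1+\log(m/p),\qquad n\wedge L=\min(n,L).
$$

## 3 Minimax constraint violation

### 3.1 Assumptions and main results

Let $\mathbf C_i$ be the covariance matrix of the $i$-th row of $\mathbf W^1$. We consider three nested assumptions, with $\sigma$ known.

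- **(N.1)** $\frac1m\sum_i\|\mathbf C_i\|_{\rm op}\le\sigma^2$.
- **(N.2)** The rows of $\mathbf W^1$ are independent, and $\|\mathbf C_i\|_{\rm op}\le\sigma^2$ for all $i$.
- **(N.3)** Assumption (N.2) holds, and the rows are identically distributed.

Huang et al. (2024) assume $\mathbf W^h=\boldsymbol\Sigma^{1/2}\mathbf E^h$, where $\mathbf E^h$ has i.i.d. standardized entries with $4+\varepsilon$ moments. This satisfies (N.1) with $\sigma^2=\operatorname{tr}(\boldsymbol\Sigma)/m$. It satisfies (N.2) if $\boldsymbol\Sigma$ is diagonal with entries at most $\sigma^2$. It satisfies (N.3) if $\boldsymbol\Sigma=\sigma^2\mathbf I$, as in their simulations. Their alternative model $\mathbf E^h\boldsymbol\Sigma_p^{1/2}$ satisfies (N.3) when $\|\boldsymbol\Sigma_p\|_{\rm op}\le\sigma^2$.

Let $V_1^*,V_2^*,V_3^*$ be the minimax violations under the three assumptions.

**Theorem 3.1.** *Let $p\ge2$ and $m,n\ge1$.*

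*(a) We have $V_1^*\asymp\sigma\sqrt{p/n}$.*

*(b) If $m\ge p$, then*
$$
V_2^*\asymp\frac{\sigma}{\sqrt n\,(n\wedge L)^{3/2}}.
$$

*(c) If $m\ge p$ and $n\ge2$, then*
$$
V_3^*\asymp\rho:=\frac{\sigma}{L\sqrt{n\,(n\wedge L)}}.
$$
*If $m\ge p$ and $n=1$, then $V_3^*\asymp\sigma$.*

*(d) If $m\le p$, then $V_2^*\asymp V_3^*\asymp\sigma\sqrt{p/(mn)}$.*

*The lower bounds hold already when $\mathbf X$ is a box and $f$ is linear and nonnegative on it. They persist if $f(\hat{\mathbf x})\ge f^*$ is relaxed to $f(\hat{\mathbf x})\ge0.9f^*$.*

**Theorem 3.2.** *Assume (N.3), $n\ge2$ and $m/p\ge C$, and let $\rho\le t\le c\rho L^2$. There is a rule, not depending on $t$, that with probability at least $0.9$ satisfies*
$$
f(\hat{\mathbf x})\ge f^*\qquad\text{and}\qquad F_t(\hat{\mathbf x})\le Ce^{-c\sqrt{t/\rho}}.
$$
*Conversely, there is a triple $(\mathbf X,f,\mathbf b)$ for which every rule has an instance on which, with probability at least $1/4$,*
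$$
f(\hat{\mathbf x})<0.9f^*\qquad\text{or}\qquad F_t(\hat{\mathbf x})\ge e^{-C\sqrt{t/\rho}}.
$$

### 3.2 Decision procedure

Each of our rules maximizes $f$ over a set of *accepted* decisions, and returns a fixed point of $\mathbf X$ if that set is empty. The set is defined by non-strict inequalities that are continuous in the decision and the data, so a measurable maximizer exists. It suffices to show that $\mathbf x^*$ is accepted and that every accepted decision has small violation. Under (N.3), we proceed in three steps.

1. Exclude very large violations by a coarse test.
2. Show that residuals whose noisy distribution resembles that of a feasible decision are nearly nonpositive.
3. Accept the decisions that pass the coarse test and show this resemblance.

#### 3.2.1 Coarse tests

**Lemma 3.3.** *Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_m\in\mathbb R^p$ be independent and centered, with covariance matrices at most $\mathbf I$. For $B\ge0$,*
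$$
\mathbb E\sup_{\|\mathbf x\|\le1}\frac1m\sum_i\big(|\boldsymbol\xi_i^\top\mathbf x|-B\big)_+\le\min\Big(1,\frac1{4B}\Big)+2\sqrt{\frac pm}.
$$

*Proof.* The inequality $(|u|-B)_+\le\min(|u|,u^2/(4B))$ bounds the mean for each fixed $\mathbf x$. By Fact B.1, the centered supremum has expectation at most $2\mathbb E\|m^{-1}\sum_i\epsilon_i\boldsymbol\xi_i\|\le2\sqrt{p/m}$, where the $\epsilon_i$ are independent random signs. ∎

Let $\bar{\mathbf a}_i=\mathbf a_i+\bar{\mathbf w}_i$ be the rows of the sample average. The simplest rule accepts $\mathbf x$ if
$$
\frac1m\sum_i(\bar{\mathbf a}_i^\top\mathbf x-b_i)_+\le\frac{20\sigma}{\sqrt n}.\tag{2}
$$
Under (N.1), Markov's inequality shows that $\mathbf x^*$ is accepted with probability at least $0.95$. Every accepted $\mathbf x$ satisfies
$$
V(\mathbf x)\le\frac{20\sigma}{\sqrt n}+\sup_{\|\mathbf y\|\le1}\frac1m\sum_i|\bar{\mathbf w}_i^\top\mathbf y|.
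$$
Under (N.1), the supremum has expectation at most $m^{-1}\sum_i\mathbb E\|\bar{\mathbf w}_i\|\le\sigma\sqrt{p/n}$. Under (N.2), Lemma 3.3 gives the bound $\sigma n^{-1/2}(1+2\sqrt{p/m})$.

A second use of Markov's inequality proves the upper bounds in Theorem 3.1(a) and (d). It also proves those in (b) and (c) when $m/p$ is bounded, that in (b) when $n\le6$, and that in (c) when $n=1$. For the remaining upper bounds, we may therefore assume that $m/p$ exceeds a large absolute constant.

For $k\le n$, form $k$ disjoint groups of $\lfloor n/k\rfloor$ observations, and let $\bar{\mathbf a}_i^{\,l}$ be the average of row $i$ in group $l$. Put
$$
\tau=\frac{\sigma}{\sqrt{\lfloor n/k\rfloor}}\le\sigma\sqrt{\frac{2k}n},\qquad
\theta_i(\mathbf x)=\frac{\mathbf a_i^\top\mathbf x-b_i}{\tau},\qquad
Y_i^l(\mathbf x)=\frac{(\bar{\mathbf a}_i^{\,l})^\top\mathbf x-b_i}{\tau}.
$$
Under (N.2), we have $Y_i^l(\mathbf x)=\theta_i(\mathbf x)+(\boldsymbol\xi_i^l)^\top\mathbf x$, where the $\boldsymbol\xi_i^l$ are independent and centered with covariance at most $\mathbf I$. Let $S_i(\mathbf x)=k^{-1}\sum_lY_i^l(\mathbf x)$. Let $\nu_{\mathbf x}$ be the empirical law of $\theta_1(\mathbf x),\dots,\theta_m(\mathbf x)$, so that $V(\mathbf x)=\tau\int\theta_+\,d\nu_{\mathbf x}$.

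**Lemma 3.4.** *Assume (N.2), let $B\ge1$, and consider the test*
$$
\frac1m\sum_i(S_i(\mathbf x)-B)_+\le\frac{10}B.\tag{3}
$$
*With probability at least $0.95$, $\mathbf x^*$ passes (3), and every $\mathbf x\in\mathbf X$ that passes satisfies*
$$
\int_{(4B,\infty)}\theta\,d\nu_{\mathbf x}\le\frac{40}B+160\sqrt{\frac pm}.\tag{4}
$$

*Proof.* At $\mathbf x^*$, the left side of (3) has mean at most $1/(4B)$. Hence the test fails there with probability at most $1/40$. For any $\mathbf x$,
$$
\theta_i\mathbb 1\{\theta_i>4B\}\le2(\theta_i-2B)_+\le2(S_i-B)_++2(|S_i-\theta_i|-B)_+.
$$
Average over $i$. Then apply Lemma 3.3 to the last term, followed by Markov's inequality at level $1/40$. ∎

#### 3.2.2 One-sided stability of repeated measurements

Let $\mathcal P$ be the set of laws on $\mathbb R$ with mean zero and variance at most one. Fix $k\ge2$. For a probability measure $\nu$ and $P\in\mathcal P$, let $Q_{\nu,P}$ be the law of
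$$
(S,D)=(\theta+\bar e,\ e_1-e_2),\qquad\bar e=\frac{e_1+\dots+e_k}k,
$$
where $\theta\sim\nu$ and $e_1,\dots,e_k\sim P$ are independent. For complex-valued $C^1$ functions, put $\|h\|_*=\max(\|h\|_\infty,\|h'\|_\infty,\|h'\|_1)$, and define
$$
d(Q,\tilde Q)=\sup_{\|h_1\|_*,\|h_2\|_*\le1}\Big|\int h_1(u)h_2(v)\,(Q-\tilde Q)(du,dv)\Big|.
$$

**Theorem 3.5.** *Let $\Lambda$ exceed an absolute constant, let $2\le k\le\Lambda$, and put $\delta=e^{-\Lambda}$ and $B=e^{\Lambda/1000}$. Let $\nu,\mu$ be probability measures with $\mu((0,\infty))=0$, and let $P,\tilde P\in\mathcal P$. If $d(Q_{\nu,P},Q_{\mu,\tilde P})\le\delta$, then for all $t>0$,*
$$
\nu((t,4B])\le8e^{-\sqrt{k\Lambda t}/50}+320e^{-\Lambda/250}.\tag{5}
$$
*In particular, $\int_{(0,4B]}\theta\,d\nu\lesssim1/(k\Lambda)$.*

The difference $D$ reveals only the modulus of the characteristic function of the noise. We recover its phase from the correlation of $D$ with a slowly varying function of $S$, which is a localized form of Kotlarski's identity. This can fail only if $\nu$ has little mass in a large window around zero, and then (5) holds for that reason.

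*Proof.* A tilde marks quantities computed under $(\mu,\tilde P)$. Let $\varphi$ be the characteristic function of $P$. Since $|\varphi(s)-1|\le s^2/2$, on $[-1,1]$ we can write $\varphi=|\varphi|e^{i\vartheta}$ with $|\varphi|\ge1/2$, $\vartheta\in C^1$ and $\vartheta(0)=0$.

**Step 1: comparison of the noise laws.** Put
$$
M=\delta^{-1/3},\qquad H(u)=\tanh(u/M),\qquad K=MH',\qquad\eta=\int K\,d\nu.
$$
Then $\|H\|_*,\|K\|_*\le2$, $|K'|\le1/M$ and $|H''|\le1/M^2$.

Suppose first that $\eta\le M^{-1/2}$. Since $K\ge1/3$ on $[-M,M]$ and $4B\le M$, we get $\nu((0,4B])\le3\delta^{1/6}$, which implies (5). From now on, assume $\eta>M^{-1/2}$.

We have $|\mathbb EK(S)-\eta|\le1/M$, and the same holds under the second model. Hence
$$
|\eta-\tilde\eta|\le2/M+2\delta\le4/M.\tag{6}
$$

Fix a $C^1$ function $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and zero outside $[-2,2]$. For $|s|\le1$, the function $h(v)=e^{isv}\chi(v/M)$ has $\|h\|_*\lesssim M$. Under both models, Chebyshev's inequality gives $\mathbb E|e^{isD}-h(D)|\le2/M^2$. As $M\delta=M^{-2}$, we obtain
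$$
\big|\mathbb E[h_1(S)e^{isD}]-\tilde{\mathbb E}[h_1(S)e^{isD}]\big|\lesssim M^{-2}\qquad(\|h_1\|_*\le2,\ |s|\le1).\tag{7}
$$
Taking $h_1=1$ gives $|\varphi|^2-|\tilde\varphi|^2=O(M^{-2})$ on $[-1,1]$.

Now define
$$
\Gamma(s)=\mathbb E[H(S)e^{isD}]-\mathbb EH(S)\,\mathbb Ee^{isD},\qquad J(s)=\mathbb E[\bar e\,e^{isD}].
$$
By (7), $\Gamma-\tilde\Gamma=O(M^{-2})$. Taylor's formula gives $H(S)=H(\theta)+H'(\theta)\bar e+O(\bar e^2/M^2)$. Since $\theta$ is independent of the errors and $\mathbb E\bar e=0$,
$$
\Gamma(s)=\frac\eta MJ(s)+O(M^{-2}).
$$
Thus $\eta J-\tilde\eta\tilde J=O(1/M)$. By (6), $|\tilde J|\le1$ and $\eta>M^{-1/2}$, it follows that $J-\tilde J=O(M^{-1/2})$.

Only $e_1$ and $e_2$ contribute to $J$, and
$$
J=\frac1k\big(-i\varphi'\overline\varphi+i\varphi\overline{\varphi'}\big)=\frac2k|\varphi|^2\vartheta'.
$$
Therefore $\vartheta'-\tilde\vartheta'=O(kM^{-1/2})$. Integrating from zero and using the bound on the moduli yields
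$$
\sup_{|s|\le1}|\varphi(s)-\tilde\varphi(s)|\lesssim k\delta^{1/6}.\tag{8}
$$

**Step 2: a band-limited test function.** Let $T_r$ be the Chebyshev polynomial of degree $r$, and let $\operatorname{sinc}y=(\sin y)/y$. Put
$$
r=\Big\lfloor\frac\Lambda{100}\Big\rfloor,\qquad R=\frac{80(r+1)}k\in[0.8,\Lambda],\qquad
g(\theta)=T_r\Big(1+\frac{2\theta}R\Big)^2\operatorname{sinc}\Big(\frac{4\theta}R\Big)^{2r+2}.
$$
The function $g$ is nonnegative and has the following properties:

- (i) $g(\theta)\le1$ for $\theta\le0$;
- (ii) $g(\theta)\le9^r\operatorname{sinc}^2(4\theta/R)$ for all $\theta$;
- (iii) $g(\theta)\ge\frac14e^{2r\sqrt{\theta/R}}$ for $0\le\theta\le R/4$.

To check them, write $y=\theta/R$ and use Fact B.3. The product $|T_r(1+2y)|\,|\operatorname{sinc}4y|^r$ is at most one for $-1\le y\le0$. For $y<-1$, it is at most $(4|y|)^r(4|y|)^{-r}=1$. For $y>0$, it is at most $[(2+4y)\min(1,1/(4y))]^r\le3^r$. This proves (i) and (ii).

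For $0\le y\le1/4$, we have $T_r(1+2y)^2\ge\frac14e^{3.8r\sqrt y}$. Since $\operatorname{sinc}u\ge e^{-u^2/5}$ on $[0,1]$, we also have $\operatorname{sinc}(4y)^{2r+2}\ge e^{-12.8ry^2}\ge e^{-1.6r\sqrt y}$. This proves (iii).

The function $g$ is entire of exponential type $8(r+1)/R=k/10$. By (ii) and the theorems of Paley–Wiener and Plancherel,
$$
g(\theta)=\int\gamma(u)e^{iu\theta}\,du,\qquad\operatorname{supp}\gamma\subseteq[-k/10,k/10],\qquad\|\gamma\|_2+\|\gamma'\|_2\lesssim9^r\Lambda^{3/2}.
$$

**Step 3: deconvolution.** The characteristic function of $\bar e$ is $\Phi(u)=\varphi(u/k)^k$. On the support of $\gamma$,
$$
|\Phi|\ge(1-1/200)^k\ge e^{-\Lambda/100},\qquad|\Phi'|\le1,\qquad|\Phi-\tilde\Phi|\lesssim\Lambda^2\delta^{1/6},
$$
where the last bound follows from (8). Put $\beta=\gamma/\Phi$, extended by zero, and $G(y)=\int\beta(u)e^{iuy}\,du$. Since $9^r\le e^{0.022\Lambda}$,
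$$
\|\beta\|_2+\|\beta'\|_2\lesssim\Lambda^{3/2}e^{0.042\Lambda}.
$$
We have $\|G\|_\infty\le\|\beta\|_1$ and $\|G'\|_\infty\le\|u\beta\|_1$. Cauchy–Schwarz and Plancherel give $\|G'\|_1\lesssim\|u\beta\|_2+\|(u\beta)'\|_2$. As $\beta$ is supported in $[-\Lambda,\Lambda]$, both $\|\beta\|_1$ and $\|G\|_*$ are at most $e^{\Lambda/20}$ for large $\Lambda$.

Let $a\ge0$. By Fubini's theorem,
$$
\mathbb EG(S-a)=\int g(\theta-a)\,d\nu,\qquad
\Big|\tilde{\mathbb E}G(S-a)-\int g(\theta-a)\,d\mu\Big|\lesssim e^{\Lambda/20}\Lambda^2\delta^{1/6}.
$$
The two expectations differ by at most $e^{\Lambda/20}\delta$, and the integral against $\mu$ is at most one by (i). Hence $\int g(\theta-a)\,d\nu\le2$ for large $\Lambda$. By (iii),
$$
\nu((a+t,a+R/4])\le8e^{-2r\sqrt{t/R}}\qquad(a\ge0,\ t>0).\tag{9}
$$

For large $\Lambda$, we have $r\ge r^2/(r+1)\ge\Lambda/125$. Thus (9) with $a=0$ bounds $\nu((t,R/4])$ by the first term of (5). The interval $(R/4,4B]$ is covered by at most $40B$ intervals $(a+R/8,a+R/4]$ with $a\ge0$. By (9), each has mass at most $8e^{-r/\sqrt2}\le8e^{-\Lambda/200}$. This gives the second term of (5).

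The last assertion follows by integrating (5) over $0<t<4B$ and using $k\le\Lambda$. ∎

#### 3.2.3 The data-driven rule

Assume (N.3) and $n\ge2$. Put
$$
\Lambda=\tfrac14\log(m/p),\qquad\delta=e^{-\Lambda},\qquad k=\min(n,\lfloor\Lambda\rfloor),\qquad B=e^{\Lambda/1000}.
$$
Let $\hat Q_{\mathbf x}$ be the empirical law of the $m$ observed pairs $(S_i(\mathbf x),\,Y_i^1(\mathbf x)-Y_i^2(\mathbf x))$. We accept $\mathbf x\in\mathbf X$ if it passes (3) and
$$
\inf\big\{d(\hat Q_{\mathbf x},Q_{\mu,P}):\ \mu((0,\infty))=0,\ P\in\mathcal P\big\}\le\delta/3.\tag{10}
$$
The left side is continuous in $\mathbf x$ and the data, because the test functions in $d$ are uniformly Lipschitz. The accepted set does not depend on $f$.

### 3.3 Analysis of violation

*Proof of the upper bounds in Theorems 3.1(c) and 3.2.* Under (N.3), the errors $(\boldsymbol\xi_i^l)^\top\mathbf x$ have a common law $P_{\mathbf x}\in\mathcal P$. Hence $\mathbb E\hat Q_{\mathbf x}=Q_{\nu_{\mathbf x},P_{\mathbf x}}$. Writing $h(u)=h(-\infty)+\int h'(s)\mathbb 1\{u>s\}\,ds$, we see that
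$$
d(\hat Q_{\mathbf x},\mathbb E\hat Q_{\mathbf x})\le4\sup_{s,t\in\mathbb R}\big|(\hat Q_{\mathbf x}-\mathbb E\hat Q_{\mathbf x})\big((s,\infty)\times(t,\infty)\big)\big|.
$$
For each row, membership in this quadrant is given by two inequalities that are affine in $(\mathbf x,s,t)$. Fact B.2 therefore gives
$$
\mathbb E\sup_{\mathbf x}d(\hat Q_{\mathbf x},Q_{\nu_{\mathbf x},P_{\mathbf x}})\lesssim\sqrt{p/m}=\delta^2.
$$
For large $m/p$, the supremum is at most $\delta/3$ with probability at least $0.95$. We work on the intersection of this event with that of Lemma 3.4, which has probability at least $0.9$.

Since $\nu_{\mathbf x^*}$ is supported on $(-\infty,0]$, the point $\mathbf x^*$ is accepted. Thus $f(\hat{\mathbf x})\ge f^*$. For any accepted $\mathbf x$, the triangle inequality and (10) show that Theorem 3.5 applies to $\nu_{\mathbf x}$. Together with (4), it gives
$$
V(\mathbf x)\lesssim\tau\Big(\frac1{k\Lambda}+\frac1B+\delta^2\Big)\lesssim\frac\tau{k\Lambda}\lesssim\frac\sigma{\Lambda\sqrt{nk}}\asymp\rho.
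$$
Moreover, (4) implies $\nu_{\mathbf x}((4B,\infty))\lesssim B^{-2}$. By (5),
$$
F_t(\mathbf x)=\nu_{\mathbf x}((t/\tau,\infty))\le8e^{-c\sqrt{t/\rho}}+Ce^{-\Lambda/500}.
$$
For $t\le\rho L^2$, the second term is absorbed by the first after changing the constants. ∎

The remaining case of the upper bound in Theorem 3.1(b) is proved in Appendix A.

## 4 Worst-case instances

The first two constructions use Assouad's argument in the following form. Let $\omega_1,\dots,\omega_q$ be independent fair bits. Suppose that, given the bits, the data consist of independent blocks. Suppose also that the law of block $j$ depends only on $\omega_j$, and that its two possible laws are within total variation distance $0.02$. For any estimators $z_j\in[0,1]$,
$$
Z:=\frac1q\sum_j\big[(1-\omega_j)(1-z_j)+\omega_jz_j\big]\in[0,1]\qquad\text{satisfies}\qquad\mathbb EZ\ge0.49.\tag{11}
$$
Indeed, each summand has mean at least $(1-0.02)/2$. If, in addition, $f=q^{-1}\sum_jz_j$ and $q^{-1}\sum_j(1-\omega_j)\le f^*\le1$, then expanding the product gives
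$$
f\ge0.9f^*\quad\Longrightarrow\quad Z\le0.1+\frac2q\sum_j\omega_jz_j.\tag{12}
$$

### 4.1 Many constraints

**Lemma 4.1.** *Let $r\ge1$ be an integer and $0<t\le R$. There are finitely supported probability measures $\mu$ on $[-R,0]$ and $\nu$ on $[-R,0]\cup\{t\}$ whose moments agree up to order $r$, such that*
$$
\varepsilon:=\nu(\{t\})\ge e^{-2r\sqrt{t/R}}.
$$

*Proof.* Let $0=y_0>\dots>y_r=-R$ be the points at which $T_r(1+2y_l/R)=(-1)^l$. Lagrange interpolation gives weights $\lambda_l$ of sign $(-1)^l$ such that $h(t)=\sum_l\lambda_lh(y_l)$ for every polynomial $h$ of degree at most $r$. In particular, $\sum_l\lambda_l=1$ and $\sum_l|\lambda_l|=T_r(1+2t/R)$.

The measures $\sum_l(\lambda_l)_+\delta_{y_l}$ and $\delta_t+\sum_l(\lambda_l)_-\delta_{y_l}$ thus have equal moments up to order $r$. Their common mass is
$$
\tfrac12\big(1+T_r(1+2t/R)\big)=\cosh^2\big(r\operatorname{arsinh}\sqrt{t/R}\big)\le e^{2r\sqrt{t/R}}.
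$$
Normalizing them proves the claim. ∎

Let $m\ge p$, $q=p-1$ and $N=\lfloor m/q\rfloor$. Then $qN\ge m/2$ and $N\le e^L$. Let $(P_\theta)_{|\theta|\le R}$ be centered laws with variance at most $\sigma^2$. Write $\mathbb K_\theta$ for the law of $(\theta+e_1,\dots,\theta+e_n)$ with independent $e_h\sim P_\theta$.

**Lemma 4.2.** *Suppose that the measures of Lemma 4.1 satisfy*
$$
N\cdot\operatorname{TV}\Big(\int\mathbb K_\theta\,d\mu,\int\mathbb K_\theta\,d\nu\Big)\le0.02,\qquad\frac{1-\varepsilon}{N\varepsilon}\le10^{-4}.\tag{13}
$$
*Then there is a triple $(\mathbf X,f,\mathbf b)$ for which every rule has an instance satisfying (N.2) on which, with probability at least $1/4$,*
$$
f(\hat{\mathbf x})<0.9f^*\qquad\text{or}\qquad F_{t/40}(\hat{\mathbf x})>\varepsilon/40.
$$
*If $P_\theta$ does not depend on $\theta$, the noise entries can be taken i.i.d.*

*Proof.* Index the variables by $0,\dots,q$, and put
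$$
\mathbf X=\{1/2\}\times[0,1/(2\sqrt q)]^q,\qquad z_j=2\sqrt q\,x_j,\qquad f=\frac1q\sum_{j=1}^qz_j.
$$
Form $q$ blocks of $N$ rows, and set $\mathbf a_i=0$ and $b_i=0$ in the remaining rows. Draw independent fair bits $\omega_j$. For each row $i$ of block $j$, draw $\theta_i$ independently from $\mu$ if $\omega_j=0$ and from $\nu$ if $\omega_j=1$. Set $a_{i0}=\theta_i$, $a_{ij}=t\sqrt q$ and $b_i=t/2$, with the other entries zero. Then
$$
\mathbf a_i^\top\mathbf x-b_i=\tfrac12\big(\theta_i-t(1-z_j)\big).
$$
The choice $z_j=1-\omega_j$ is feasible, so (12) applies.

All noise entries are independent. The noise on $a_{i0}=\theta_i$ has law $P_{\theta_i}$, and every other noise entry has law $P_0$. The first condition in (13) then gives (11).

Let $\hat\varepsilon_j$ be the fraction of rows in block $j$ with $\theta_i=t$, and put $\Xi=q^{-1}\sum_j\omega_j(1-\hat\varepsilon_j/\varepsilon)_+$. Given $\omega_j=1$, the variable $\hat\varepsilon_j/\varepsilon$ has mean one and variance at most $10^{-4}$. Hence $\mathbb E\Xi\le0.005$.

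A row of block $j$ with $\theta_i=t$ is violated by more than $t/40$ whenever $z_j>1/20$. Also,
$$
\omega_jz_j\le\frac1{20}+\frac{\hat\varepsilon_j}\varepsilon\,\mathbb 1\{z_j>1/20\}+\omega_j\Big(1-\frac{\hat\varepsilon_j}\varepsilon\Big)_+.
$$
Averaging over $j$ and using $qN\ge m/2$ gives
$$
\frac1q\sum_j\omega_jz_j\le\frac1{20}+\frac{2F_{t/40}}\varepsilon+\Xi.
$$
Outside the event in the statement, (12) therefore gives $Z\le0.3+2\Xi$. If that event has probability $\pi$, then (11) yields $0.49\le0.3(1-\pi)+\pi+0.01$. Thus $\pi>1/4$. This is an average over instances, so the bound holds for at least one of them. ∎

We now verify the first condition in (13) for three noise families. For a Borel set $E\subseteq\mathbb R^n$, put $\Psi_E(\theta)=\mathbb K_\theta(E)$. Moment matching and Taylor's formula give
$$
\operatorname{TV}\Big(\int\mathbb K_\theta\,d\mu,\int\mathbb K_\theta\,d\nu\Big)\le\frac{2R^r}{r!}\sup_E\|\Psi_E^{(r)}\|_\infty.\tag{14}
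$$
For the first two families we take $r=\lceil L\rceil+5$, so that $2Ne^{-r}<0.02$.

**Band-limited noise.** Let $P_\theta$ have a fixed density $\psi(y)\propto\operatorname{sinc}^8(y/s)$, where $s$ is chosen to give variance $\sigma^2$. This law has finite moments of all orders below seven. Its Fourier transform is supported in $[-\kappa/\sigma,\kappa/\sigma]$ for an absolute constant $\kappa$. By Fact B.4, $\|\psi^{(l)}\|_1\le(\kappa/\sigma)^l$. The Leibniz rule, applied to $\prod_{h=1}^n\psi(y_h-\theta)$, then gives $|\Psi_E^{(r)}|\le(n\kappa/\sigma)^r$. With $R=\sigma r/(e^2\kappa n)$, the bound (14) is at most $2e^{-r}$, and
$$
R/r^2\asymp\sigma/(nL).
$$

**Gaussian noise.** Let $P_\theta=N(0,\sigma^2)$. The $r$-th derivative in $\theta$ of the density of $\mathbb K_\theta$ equals that density times $(\sqrt n/\sigma)^r\operatorname{He}_r(\sqrt n(\bar y-\theta)/\sigma)$, where $\operatorname{He}_r$ is the Hermite polynomial. Hence $|\Psi_E^{(r)}|\le(\sqrt n/\sigma)^r\sqrt{r!}$. With $R=e^{-3/2}\sigma\sqrt{r/n}$, the bound (14) is at most $2e^{-r}$, and
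$$
R/r^2\asymp\sigma/(\sqrt n\,L^{3/2}).
$$

**Two-point noise.** Let $r=n$ and $R=\sigma$, and let $\theta+e$ take the values $\pm\sigma$ with mean $\theta$. Then $\Psi_E$ is a polynomial of degree at most $n$, so the two mixtures are equal. Here $P_\theta$ depends on $\theta$, and
$$
R/r^2=\sigma/n^2.
$$

*Proof of the lower bounds in Theorem 3.1(b), Theorem 3.1(c) for $n\ge2$, and Theorem 3.2.* Take $t=10^{-10}R/r^2$. Then $\varepsilon\ge\exp(-2\cdot10^{-5})$, so the second condition in (13) holds. Since $V\ge(t/40)F_{t/40}$, Lemma 4.2 bounds the minimax violation from below by a constant times $R/r^2$. The larger of the Gaussian and two-point bounds gives (b). The larger of the Gaussian and band-limited bounds gives (c).

For Theorem 3.2, choose the Gaussian or band-limited family with $R/r^2\asymp\rho$, so that $R\asymp\rho L^2$. Apply Lemma 4.1 with $40t$ in place of $t$. If $t\le c\rho L^2$ with $c$ small, then $40t\le R$ and
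$$
\varepsilon\ge e^{-C\sqrt{t/\rho}}\ge e^{-L/2}.
$$
Since $N\ge e^{L-1}/2$, the second condition in (13) holds for large $m/p$. Lemma 4.2 gives the claim, because $t\ge\rho$ allows the factor $1/40$ to be absorbed in the exponent. ∎

**Remark 4.3.** The bound $\sigma/(nL)$ uses a single noise law, which satisfies the assumptions of Huang et al. (2024) and may be revealed to the rule. For i.i.d. $N(0,\sigma^2)$ entries and $m\ge p$, the minimax violation is instead of order $\sigma/(\sqrt n\,L^{3/2})$, with the exponent found by Carpentier et al. (2021) in the scalar problem. The lower bound was proved above. For the upper bound, use auxiliary Gaussian noise to split the sample average into $n'=\lceil L\rceil+1$ independent observations of variance $n'\sigma^2/n$, and apply Theorem 3.1(c). For $2\le n\le L$, worst-case noise therefore costs a factor of order $\sqrt{L/n}$ over Gaussian noise.

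### 4.2 Few constraints or dependent noise

*Proof of the lower bounds in Theorem 3.1(a) and (d).* Let $\mathbf X=[0,p^{-1/2}]^p$, $z_j=\sqrt p\,x_j$, $f=p^{-1}\sum_jz_j$ and $\mathbf b=0$. Let every row of $\mathbf A$ equal $t\boldsymbol\omega/\sqrt p$, with $\boldsymbol\omega$ uniform on $\{0,1\}^p$. Then
$$
f^*=\frac1p\sum_j(1-\omega_j),\qquad V(\mathbf x)=\frac tp\sum_j\omega_jz_j.
$$
Take $\mathbf W^h=\boldsymbol\Sigma^{1/2}\mathbf E^h$ with standard Gaussian $\mathbf E^h$, and put
$$
t=\frac1{20}\sqrt{\frac p{n\,\mathbf 1^\top\boldsymbol\Sigma^{-1}\mathbf 1}}.
$$
The columns are independent. The two laws of the observations of one column are Gaussian, at Mahalanobis distance $1/20$. Their total variation distance is therefore at most $1/(20\sqrt{2\pi})<0.02$.

If $f\ge0.9f^*$ and $V\le t/10$, then $Z\le0.3$ by (12). By (11), this event fails with probability at least $0.19/0.7>1/4$.

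The choice $\boldsymbol\Sigma=\sigma^2\mathbf I$ proves (d). The choice $\boldsymbol\Sigma=\frac{\sigma^2}2(\mathbf I+\mathbf 1\mathbf 1^\top)$ has $\operatorname{tr}(\boldsymbol\Sigma)/m=\sigma^2$ and $\mathbf 1^\top\boldsymbol\Sigma^{-1}\mathbf 1\le2/\sigma^2$. It proves (a) within the model of Huang et al. (2024). ∎

### 4.3 A single observation

*Proof of the lower bound in Theorem 3.1(c) for $n=1$.* Let $\mathbf X=[0,1]\times\{0\}^{p-1}$, $f=x_1$ and $\mathbf b=0$. In the first scenario, $\mathbf A=0$ and the noise entries are independent $N(0,\sigma^2)$. In the second, the entries of $\mathbf A$ and of the noise are all independent $N(0,\sigma^2/2)$. The observation has the same law in both. A rule that succeeds in the first scenario therefore has $\hat x_1\ge0.9$ with probability at least $0.9$ in the second.

In the second scenario, $V(\mathbf x)=x_1\zeta$ with $\zeta=m^{-1}\sum_i(a_{i1})_+$. We have $\mathbb E\zeta=\sigma/(2\sqrt\pi)$ and $\mathbb E\zeta^2\le\sigma^2/4$. The Paley–Zygmund inequality gives $\mathbb P(\zeta>0.1\,\mathbb E\zeta)\ge0.81/\pi>1/4$. Hence $V(\hat{\mathbf x})>\sigma/40$ with probability greater than $0.15$, and the same holds for some fixed $\mathbf A$. ∎

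### 4.4 The quasi-shrinkage method

Huang et al. (2024) solve (1) with $\mathbf A$ replaced by $\hat\alpha\bar{\mathbf A}+\hat\beta\mathbf U$, where $\bar{\mathbf A}$ is the sample average and $\mathbf U$ is a target matrix.

**Proposition 4.4.** *Fix $n\ge2$ and $\sigma$. Let the noise entries be independent $N(0,\sigma^2)$, and let $\mathbf U$ be the matrix of all ones. Let $m$ be even, and let $m,p\to\infty$ with $m/p$ converging to a positive finite limit. There are instances on which the quasi-shrinkage solution satisfies $V(\hat{\mathbf x})=0.2\,\sigma\sqrt{p/n}$ with probability tending to one.*

*Proof.* Put $s=\sigma/\sqrt n$. Let half of the rows equal $s\mathbf 1$ and the other half $-s\mathbf 1$. Take $\mathbf X=\{u\mathbf 1/\sqrt p:0\le u\le1\}$, $f=u$ and $b_i=0.6s\sqrt p$.

Here $\mathbf A$ is orthogonal to $\mathbf U$ and has mean squared entry $s^2$. The consistency result of Huang et al. (2024, Section 3.2) gives $\hat\alpha\to s^2/(s^2+\sigma^2/n)=1/2$ and $\hat\beta\to0$. At $u=1$, the noise terms $\bar{\mathbf w}_i^\top\mathbf x$ are $N(0,s^2)$, so their maximum modulus is $o_{\mathbb P}(\sqrt p)$. The largest estimated left-hand side is thus $(1/2+o_{\mathbb P}(1))s\sqrt p$.

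With probability tending to one, the method therefore selects $u=1$. This violates half of the constraints by $0.4s\sqrt p$. ∎

In the same regime, rule (2) has violation at most a multiple of $\sigma/\sqrt n$ that depends only on the limit of $m/p$.

## 5 Conclusion

How far the violation bound of Huang et al. (2024) can be improved depends on how the noise varies across constraints. Under their full correlated model, the order $\sigma\sqrt{p/n}$ is unavoidable for rules that keep 90% of the optimal value. Under independent noise, many constraints reduce the violation to order $\sigma/n^2$ and no further. Under identically distributed noise with fixed $n\ge2$, the minimax violation tends to zero exactly when $m/p\to\infty$, at the rate $\sigma/(n\log(m/p))$.

Our rules need a variance bound, and we have not optimized the constants. The two refined rules optimize over sets that need not be convex. Whether their rates can be attained in polynomial time, in particular while keeping the constraints linear, is left open.

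## References

- Boas, R. P. (1954). *Entire Functions*. Academic Press.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Capitao-Miniconi, J., Gassiat, É. and Lehéricy, L. (2023). Support and distribution inference from noisy data. arXiv:2304.09452.
- Capitao-Miniconi, J., Gassiat, É. and Lehéricy, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.
- Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Annals of Statistics* 49.
- Comte, F. and Kappus, J. (2015). Density deconvolution from repeated measurements without symmetry assumption on the errors. *Journal of Multivariate Analysis* 140.
- Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics* 50.
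- Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- Gupta, V. and Rusmevichientong, P. (2021). Small-data, large-scale linear optimization with uncertain objectives. *Management Science* 67.
- Huang, N., Parolya, N. and van Essen, T. (2024). Linear quasi-shrinkage estimator for high-dimensional optimization with linear constraints. arXiv:2402.18666.
- Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics* 20.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.
- Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *Journal of Multivariate Analysis* 65.
- Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems* 30.
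- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.
- Xu, H., Caramanis, C. and Mannor, S. (2016). Statistical optimization in high dimensions. *Operations Research* 64, 958–979.

## Appendix A. Proof of the upper bound in Theorem 3.1(b)

By Section 3.2.1, we may assume that $n\ge7$ and that $m/p$ is large. Use the grouping of that section with
$$
r=\Big\lfloor\min\Big(\frac{n-1}6,\frac{\log(m/p)}{52}\Big)\Big\rfloor\asymp n\wedge L,\qquad k=6r+1.
$$

**A statistic for one row.** Write
$$
g(\theta)=T_r(1+\theta/5)^2=\kappa\prod_{l=1}^{2r}(\theta-t_l),
$$
where $0<\kappa\le1$ and $t_l\in[-10,0]$. Let $U(\mathbf y)=\kappa\prod_{l=1}^{2r}(y_l-t_l)$, and let $\bar U$ be $U$ clipped to $[-e^{13r},e^{13r}]$. With $\lambda(u)=\min(1,(5-|u|)_+)$, define
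$$
G(y_1,\dots,y_k)=\bar U(y_1,\dots,y_{2r})\,\lambda\big(\operatorname{median}(y_{2r+1},\dots,y_k)\big).
$$

Let $y_l=\theta+e_l$, with independent centered errors of variance at most one. Let $\pi$ be the expectation of the second factor of $G$.

- If $|\theta|\le1$, the median leaves $[-4,4]$ only if more than half of its errors exceed $3$ in modulus. Markov's inequality gives $\pi\ge7/9$.
- If $|\theta|\ge10$, the median enters $[-5,5]$ only if $2r+1$ of its errors are at least $|\theta|/2$ in modulus. Hence $\pi\le2^{4r+1}(4/\theta^2)^{2r+1}\le(4/|\theta|)^{4r}$.

By independence, $\mathbb EU=g(\theta)$ and $\mathbb EU^2\le(|\theta|+11)^{4r}$. Consequently $\pi\,\mathbb EU^2\le21^{4r}\le e^{13r}$ for every $\theta$. The two factors of $G$ are independent, and $|U-\bar U|\le e^{-13r}U^2$. Therefore
$$
|\mathbb EG-\pi g(\theta)|\le1.\tag{15}
$$

We always have $\pi g(\theta)\ge0$. Fact B.3 and the bounds on $\pi$ also give
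$$
\pi g(\theta)\le1\quad(\theta\le0),\qquad\pi g(\theta)\ge\tfrac18e^{r\sqrt\theta}\quad(0\le\theta\le1).\tag{16}
$$
For $\theta<-10$, the first bound follows from $\pi g(\theta)\le(4/|\theta|)^{4r}(2|\theta|/5)^{2r}\le1$.

**The rule.** For $a\ge0$, put
$$
\hat G(\mathbf x,a)=\frac1m\sum_iG\big(Y_i^1(\mathbf x)-a,\dots,Y_i^k(\mathbf x)-a\big).
$$
Accept $\mathbf x$ if it passes (3) with $B=r^2$ and $\hat G(\mathbf x,a)\le3$ for all $a\ge0$.

The event that a summand exceeds $s$ is a Boolean combination of $O(k^2)$ polynomial inequalities in $(\mathbf x,a,s)$ and the data of that row, each of degree at most $2k$. Integrating over $|s|\le e^{13r}$ and applying Fact B.2 gives
$$
\mathbb E\sup_{\mathbf x,a}|\hat G-\mathbb E\hat G|\lesssim e^{13r}\sqrt{\frac{p\log k}m}\le\Big(\frac pm\Big)^{1/4}\sqrt{\log\log(m/p)}.
$$
For large $m/p$, the supremum is at most one with probability at least $0.95$. We work on the intersection of this event with that of Lemma 3.4.

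By (15) and (16), $\mathbb E\hat G(\mathbf x^*,a)\le2$ for all $a\ge0$. Hence $\mathbf x^*$ is accepted. For any accepted $\mathbf x$, we have $\mathbb E\hat G(\mathbf x,a)\le4$, where the expectation is computed with $\mathbf x$ held fixed. Applying (15) and (16) to each row gives
$$
\nu_{\mathbf x}((a+t,a+1])\le40e^{-r\sqrt t}\qquad(a\ge0,\ 0<t<1).
$$

Taking $a=0$ and integrating in $t$ gives $\int_{(0,1]}\theta\,d\nu_{\mathbf x}\le80/r^2$. Taking $t=1/2$ and covering $(1,4B]$ by at most $8B$ intervals gives
$$
\int_{(1,4B]}\theta\,d\nu_{\mathbf x}\lesssim r^4e^{-r/\sqrt2}\lesssim r^{-2}.
$$
By (4), the integral over $(4B,\infty)$ is also $O(r^{-2})$. Thus
$$
V(\mathbf x)\lesssim\frac\tau{r^2}\lesssim\frac\sigma{\sqrt n\,r^{3/2}},
$$
which is the required bound. ∎

## Appendix B. Some standard results

**Fact B.1 (Symmetrization and contraction).** Let $\boldsymbol\xi_i$ be independent integrable random vectors, let $\epsilon_i$ be independent random signs, and let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. Then
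$$
\mathbb E\sup_{\|\mathbf x\|\le1}\sum_i\big[\phi(\boldsymbol\xi_i^\top\mathbf x)-\mathbb E\phi(\boldsymbol\xi_i^\top\mathbf x)\big]\le2\,\mathbb E\Big\|\sum_i\epsilon_i\boldsymbol\xi_i\Big\|.
$$
See Boucheron et al. (2013, Chapter 11).

**Fact B.2 (Uniform deviations).** Let $\mathcal C$ be a family of sets defined by a fixed Boolean combination of $s$ polynomial inequalities of degree at most $D$, with $v$ real parameters. Its VC dimension is at most $2v\log_2(8eDs)$ (Goldberg and Jerrum, 1995). Consequently, for independent random vectors $\mathbf Z_1,\dots,\mathbf Z_m$,
$$
\mathbb E\sup_{E\in\mathcal C}\Big|\frac1m\sum_i\big(\mathbb 1\{\mathbf Z_i\in E\}-\mathbb P(\mathbf Z_i\in E)\big)\Big|\lesssim\sqrt{\frac{v\log(8eDs)}m}.
$$
See Vershynin (2018, Theorem 8.3.23). That theorem is stated for identically distributed variables, but its proof by symmetrization and Dudley's inequality uses only independence.

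**Fact B.3 (Chebyshev polynomials).** We have $|T_r|\le1$ on $[-1,1]$, and $|T_r(y)|\le(2|y|)^r$ for $|y|\ge1$. For $y\ge0$, we have $T_r(1+2y)=\cosh(2r\operatorname{arsinh}\sqrt y)$. Since $\operatorname{arsinh}u\ge0.95u$ on $[0,1/2]$, it follows that $T_r(1+2y)^2\ge\frac14e^{3.8r\sqrt y}$ for $0\le y\le1/4$.

**Fact B.4 (Bernstein's inequality).** If $\psi\in L^1(\mathbb R)$ has Fourier transform supported in $[-T,T]$, then $\|\psi'\|_1\le T\|\psi\|_1$. See Boas (1954, Chapter 11).
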